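# Periodic Pseudolattices, Circular Ones and Submodular Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A periodic pseudolattice is an infinite ordered set with lattice-type operations and an upward shift that has finitely many orbits. Suppose it has a consecutive, sub- or supermodular representation by finite nonempty sets. Folding this representation along the shift gives a finite linear program in which circular ones replace consecutive ones. For every shift-invariant submodular right-hand side, and under the usual sign restrictions, we prove that the dual optimum, if finite, is attained on a shift-invariant chain.

It follows that the system is totally dual integral as soon as it has a free variable with a modular all-ones column. Such a column can always be adjoined for a lattice. This theorem contains the Hoffman–Schwartz theorem on lattice polyhedra as well as the integrality theorems for M-convex submodular flows with integer data and for cyclic scheduling. Without the extra column we obtain integer rounding theorems. For modular representations with the inclusion property and full column rank, one Monge-type solution is optimal for all invariant submodular functions at once.

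## 1 Introduction

Many integrality theorems in combinatorial optimization are proved in two steps. One uncrosses an optimal dual solution until it lives on a chain, and one observes that the matrix of a chain has consecutive ones. The lattice polyhedra of Hoffman and Schwartz [13] axiomatize this argument, and require only a *pseudolattice* on the constraints. Under further hypotheses the chain can be built greedily, as shown by Frank [8] and by Dietrich and Hoffman [4]. Faigle and Peis [7] proved that the pseudolattices of the latter model are distributive lattices, and supplied the matching primal algorithm.

Other well-known theorems have a similar flavor but are not stated within this model. Matrices with *circular* ones are not totally unimodular, yet they have rounding properties (Bartholdi, Orlin and Ratliff [2], see also Gijswijt [10]). Cyclic orders of strongly connected digraphs obey min-max theorems resembling those for posets (Bessy and Thomassé [3], Sebő [22]). Murota [17, 18] extended submodular flows to M-convex costs, a theory that includes valuated matroid intersection.

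In each case the constraints are the orbits of an infinite pseudolattice under a shift. We extend the theory of lattice polyhedra to such structures. Our main result, Theorem 4.1, puts an optimal dual solution on a chain that is invariant under the shift. It yields total dual integrality when one variable is free and has a modular all-ones column. For genuine lattices this column can always be added.

The difficulty is that uncrossing need not make progress on a circle. Nor can we count on a reduction to flows. The distributivity theorem of [7] requires an inclusion property, and the reduction of Fujishige and Peis [9] concerns finite lattices with modular representations. We therefore unroll the program and uncross it against a *discounted* objective. A fixed point argument then makes the outcome periodic again. This last idea is borrowed from the theory of stationary optimal growth (Sutherland [23], Hansen and Koopmans [11]).

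The fixed point argument does not provide an efficient algorithm. Under the hypotheses of [7] and a nondegeneracy condition, however, the chain can be read off from a maximum ratio cycle. This gives the periodic Monge algorithm of Section 5. Section 6 derives the classical special cases, and a cut packing theorem for periodic abstract networks.

## 2 Periodic Pseudolattices and Lattices

An ordered set $(L,\le)$ is a *pseudolattice* if elements

$$a\wedge b\le a,b\le a\vee b$$

are specified for all $a,b\in L$. For comparable elements these are the minimum and the maximum. We permit $a\wedge b$ to be a formal symbol $\bot\notin L$ that lies below everything. Every function takes the value $0$ at $\bot$. A function $f$ is *submodular* if

$$f(a\wedge b)+f(a\vee b)\le f(a)+f(b)\quad\text{for all }a,b\in L.$$

It is *supermodular* if $-f$ is submodular, and *modular* if it is both. A set $K\subseteq L$ is *closed* if $a,b\in K$ implies $a\vee b\in K$ and $a\wedge b\in K\cup\{\bot\}$.

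We call $L$ *periodic* if it comes with an order automorphism $T$ that has finitely many orbits, and with a strictly increasing function $h:L\to\mathbb Z$ such that

$$h(Ta)=h(a)+q$$

for a constant $q\ge1$. The orbits are the *rows*. They form a finite set $R$, and we use the same letter for an element and its row. A function on $R$ is the same thing as a $T$-invariant function on $L$.

Let $U$ be a finite set, and let $T$ act on $U\times\mathbb Z$ by $T(u,j)=(u,j+1)$. A *representation* assigns to each $a\in L$ a finite nonempty set $\chi(a)\subseteq U\times\mathbb Z$ such that $\chi(Ta)=T\chi(a)$ and

**(C1)** $a\le b\le c\ \Longrightarrow\ \chi(a)\cap\chi(c)\subseteq\chi(b)$.

Write $\chi(a,v)$ for the indicator of $v\in\chi(a)$. The *column* $u\in U$ is submodular (supermodular, modular) if all the functions $\chi(\cdot,(u,j))$ are. **We assume throughout that each column is submodular or supermodular.** The type may depend on the column.

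Folding gives the finite nonnegative integer matrix

$$M(a,u)=\sum_{j\in\mathbb Z}\chi(a,(u,j))\qquad(a\in R,\ u\in U).$$

For $\mathbf x\in\mathbb R^U$ and $\mathbf y\in\mathbb R_+^R$ we put

$$\mathbf x(a)=\sum_{u\in U}M(a,u)x_u,\qquad \mathbf y(u)=\sum_{a\in R}y_aM(a,u),\qquad |\mathbf y|=\sum_{a\in R}y_a .$$

The numbers $\mathbf y(u)$ are the *loads* of $\mathbf y$. We call $\mathbf y$ a *chain vector* if the union of the orbits in its support is a chain in $L$.

For example, take $L=\mathbb Z$ and $\chi(i)=\{i,i+1\}$, with $T$ adding $3$ on both sides. Then $M$ is the incidence matrix of a triangle. Hence the Hoffman–Schwartz theorem does not carry over verbatim.

Its proof does not carry over either. Stack the antichains $\{a_i,b_i\}$, $i\in\mathbb Z$, on top of each other, let $T$ add $1$, and put

$$\chi(a_i)=\{i+1\},\quad \chi(b_i)=\{i\},\quad a_i\wedge b_i=a_{i-1},\quad a_i\vee b_i=b_{i+1}.$$

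This representation is modular, and uncrossing $a_i,b_i$ returns the same two rows. So no function on the rows can measure the progress of uncrossing.

### 2.1 Clocks

A *clock* is a modular column $u_0$ with $M(a,u_0)=1$ for all $a$.

**Proposition 2.1** *Let $L$ be a periodic lattice with $\wedge=\inf$ and $\vee=\sup$, and allow the sets $\chi(a)$ to be empty. Then there are a periodic lattice $L'$ and a surjective lattice homomorphism $L'\to L$ commuting with $T$, such that the pull-back of $\chi$ can be extended by a clock.*

*Proof.* Let $F$ contain one element of each orbit, and put

$$b_t=\sup(F\cup T^{-1}F\cup\dots\cup T^{-t}F).$$

Two terms of this increasing sequence lie in the same orbit, say $b_{t'}=T^kb_t$ with $t<t'$. The function $h$ shows that $k\ge0$.

If $k=0$, then $T^{-1}b_t\le b_{t+1}=b_t$, and we put $e^+=b_t$. If $k>0$, then $T^{-k}b_t\le b_t$, and we put $e^+=\sup\{T^{-i}b_t\mid 0\le i<k\}$. In both cases $e^+$ is an upper bound of $F$ with $e^+\le Te^+$. Dually, $F$ has a lower bound $e^-$ with $e^-\le Te^-$. Hence

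$$L'=\{(a,i)\mid T^ie^-\le a\le T^ie^+\}$$

is a sublattice of $L\times\mathbb Z$ that projects onto $L$.

Intervals of $L$ are finite, so the shift $(a,i)\mapsto(Ta,i+1)$ has finitely many orbits. Use the height $h(a)+i$ and represent $(a,i)$ by $\chi(a)\cup\{(u_0,i)\}$. ⋄

On the matrix $M$, this construction only repeats rows and appends a column of ones.

## 3 Periodic Chains

Chain vectors can be rounded by the partial sum device familiar from circular ones matrices (*cf.* [2]).

**Lemma 3.1** *Let $\mathbf y$ be a chain vector such that $k=|\mathbf y|$ is an integer. Then $\mathbf y$ is a convex combination of integral chain vectors $\mathbf y'$ with $|\mathbf y'|=k$ and*

$$\lfloor \mathbf y(u)\rfloor\le \mathbf y'(u)\le\lceil \mathbf y(u)\rceil\quad\text{for all }u\in U.$$

*Proof.* Assume $\mathbf y\ne\mathbf 0$. Number the chain as $\dots<a_0<a_1<\dots$, so that $Ta_i=a_{i+m}$, where $m$ is the number of its rows. Choose numbers $Y_i$ with $Y_i-Y_{i-1}=y_{a_i}$. Then $Y_{i+m}=Y_i+k$.

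By (C1), the indices $i$ with $(u,0)\in\chi(a_i)$ form a finite interval $i_1<i\le i_2$. Therefore

$$\mathbf y(u)=\sum_{i\in\mathbb Z}y_{a_i}\chi(a_i,(u,0))=Y_{i_2}-Y_{i_1}.$$

For $\theta\in[0,1)$ put $y^\theta_{a_i}=\lfloor Y_i+\theta\rfloor-\lfloor Y_{i-1}+\theta\rfloor$. Since $k$ is an integer, this depends only on the row of $a_i$. Telescoping shows that $\mathbf y^\theta$ has total weight $k$ and the required loads. Its average over $\theta$ is $\mathbf y$. ⋄

For incomparable $a,b$ we have

$$3^{h(a\vee b)}>3^{h(a)}+3^{h(b)}.\tag{1}$$

On finite subsets of $L$ this permits ordinary uncrossing as in [13]. We need the following consequence.

**Lemma 3.2** *Let $K\subseteq L$ be finite and closed, with all columns modular on $K$. Let $W\subseteq U\times\mathbb Z$ be finite. Then the cone $C\subseteq\mathbb R^W$ generated by the incidence vectors of the sets $\chi(a)\cap W$, $a\in K$, is defined by inequalities with coefficients $0,\pm1$.*

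*Proof.* Fix a vector of the form $\sum_{a\in K}z_a\chi(a,\cdot)$ with $\mathbf z\ge\mathbf0$. Its representations in this form are a compact set, because the sets $\chi(a)$ are nonempty. By modularity and (1), a representation that maximizes $\sum z_a3^{h(a)}$ is supported on a chain.

Consequently each face $G$ of $C$ is a finite union of cones generated by chains. One of these chains spans the linear hull of $G$. Its matrix has consecutive ones and is thus totally unimodular. So $G^\perp$ has a basis of $(0,\pm1)$-vectors (see [21]).

For $G=C$ these vectors give the equations of the linear hull. If $G$ is a facet, one of them is not orthogonal to $C$, and this vector or its negative defines the facet. ⋄

### 3.1 Discounted Uncrossing

**Theorem 3.1** *Let $K\subseteq L$ be closed and $T$-invariant, with all columns modular on $K$. For every $\mathbf y^0\in\mathbb R_+^R$ supported in $K$, there is a chain vector supported in $K$ with the same loads.*

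*Proof.* Assume $K\neq\emptyset$, and let $\mathbf c\in\mathbb R_+^U$ be the load vector of $\mathbf y^0$. Let $F$ consist of those $a\in K$ for which the largest second coordinate in $\chi(a)$ is $0$. This set contains exactly one element of each row of $K$. Choose $n\ge1$ with $\chi(a)\subseteq U\times[-n,0]$ for all $a\in F$. Define linear maps $B_i:\mathbb R^F\to\mathbb R^U$ by

$$(B_i\mathbf z)_u=\sum_{a\in F}z_a\chi(a,(u,-i))\qquad(i\ge0).$$

Then $B_i=0$ for $i>n$, and $(B_0+\dots+B_n)\mathbf z$ is the load vector of $\mathbf z$.

A *plan* is a sequence $\mathbf z^0,\mathbf z^1,\ldots$ in $\mathbb R_+^F$. We view it as putting the weight $z^t_a$ on $T^{-t}a$. Thus plans are the nonnegative weightings of the closed set

$$K^-=\{a\in K\mid \chi(a)\subseteq U\times(-\infty,0]\}.$$

A *state* is a tuple $\mathbf s=(\mathbf s_0,\dots,\mathbf s_{n-1})$ of vectors with $\mathbf 0\le\mathbf s_t\le\mathbf c$. We extend it by $\mathbf s_t=\mathbf c$ for $t\ge n$. A plan *serves* $\mathbf s$ if

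$$\sum_{i=0}^tB_i\mathbf z^{t-i}=\mathbf s_t\quad\text{for all }t\ge0.\tag{2}$$

The left side lists the total weights that the plan puts on the points $(u,-t)$. Let $\Sigma$ be the set of states that can be served. It is nonempty, as the constant plan $\mathbf y^0,\mathbf y^0,\ldots$ shows.

Each $a\in F$ contributes to $B_0$, so (2) forces $z^t_a\le\max_uc_u$. Hence the pairs consisting of a state and a plan serving it form a convex set that is compact in the product topology.

*Step 1: $\Sigma$ is a polytope.* For $m\ge n$, apply Lemma 3.2 to $W=U\times[-m,0]$ and to the finite closed set of all $a\in K$ with $\chi(a)\subseteq U\times[-m-n,0]$. Call the resulting cone $C_m$. The equations (2) with $t\le m$ have a nonnegative solution exactly when $(\mathbf s_0,\dots,\mathbf s_m)\in C_m$. By compactness, a state belongs to $\Sigma$ if and only if this holds for all $m$.

Now substitute $\mathbf s_t=\mathbf c$ for $t\ge n$. We find that $\Sigma$ is defined by inequalities in $n|U|$ variables whose coefficients are $0,\pm1$. Only finitely many left sides occur, and $\Sigma$ is nonempty and bounded. So it is a polytope.

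*Step 2: the value function is continuous.* Put $w_a=3^{h(a)}$ for $a\in F$ and $\delta=3^{-q}<1$. The *value* of a plan is

$$\sum_{t\ge0}\delta^t\,\mathbf w^T\mathbf z^t .$$

In other words, a unit of weight on $a\in K^-$ earns $3^{h(a)}$. The value is continuous on the compact set of pairs above. Let $V(\mathbf s)$ be the largest value of a plan serving $\mathbf s\in\Sigma$.

The function $V$ is concave, and it is upper semicontinuous by compactness. A finite concave function on a polytope is also lower semicontinuous [20, Theorem 10.2]. By Step 1, $V$ is therefore continuous.

*Step 3: a fixed point.* If a plan serves $\mathbf s\in\Sigma$, then its tail $\mathbf z^1,\mathbf z^2,\ldots$ serves the *successor* $\mathbf s'$ given by

$$\mathbf s'_t=\mathbf s_{t+1}-B_{t+1}\mathbf z^0 .$$

Here $\mathbf 0\le\mathbf s'_t\le\mathbf c$, and $\mathbf s'_t=\mathbf c$ for $t\ge n$. So $\mathbf s'\in\Sigma$.

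Let $\Gamma(\mathbf s)$ be the set of successors of $\mathbf s$ under optimal plans. It is nonempty and convex. Compactness and the continuity of $V$ show that $\Gamma$ has a closed graph. By Kakutani's theorem [14], such a correspondence on a nonempty compact convex set has a fixed point $\mathbf s\in\Gamma(\mathbf s)$.

Let $\mathbf y$ be the first term of an optimal plan that witnesses this. Then $\mathbf s_0=B_0\mathbf y$ and $\mathbf s_{t+1}=\mathbf s_t+B_{t+1}\mathbf y$ for all $t$. So the constant plan $\mathbf y,\mathbf y,\ldots$ serves $\mathbf s$, and $\mathbf y$ has the load vector $\mathbf s_n=\mathbf c$.

The tail of the witnessing plan serves $\mathbf s$ as well. Hence

$$V(\mathbf s)\le\mathbf w^T\mathbf y+\delta V(\mathbf s),\qquad\text{that is,}\qquad V(\mathbf s)\le\frac{\mathbf w^T\mathbf y}{1-\delta}.$$

The right side is the value of the constant plan, which is therefore optimal.

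*Step 4: $\mathbf y$ is a chain vector.* Suppose that the orbits in its support contain incomparable elements $a,b$. After a common shift, both lie in $K^-$. In the constant plan, move a small weight from $a$ and $b$ to $a\wedge b$ and $a\vee b$, discarding any weight on $\bot$. By modularity the new plan still serves $\mathbf s$. By (1) it has a larger value, a contradiction. ⋄

## 4 Submodular Linear Programs

Let $r:L\to\mathbb R$ be $T$-invariant and submodular. Let $l_u\le d_u$ be bounds, where $l_u=-\infty$ and $d_u=\infty$ are allowed. We impose the sign restrictions

**(S)** $l_u\ge0$ unless $u$ is submodular, and $d_u\le0$ unless $u$ is supermodular.

Modular columns are thus unrestricted. Consider

$$\text{(P)}\qquad\max\ \mathbf c^T\mathbf x\quad\text{such that}\quad \mathbf l\le\mathbf x\le\mathbf d,\quad \mathbf x(a)\le r(a)\ \text{ for all }a\in R.$$

Put $\varphi_u(t)=\sup\{\xi t\mid l_u\le\xi\le d_u\}$. After the multipliers of the bounds are eliminated, the dual reads

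$$\text{(D)}\qquad\min_{\mathbf y\ge\mathbf0}\ \sum_{a\in R}r(a)y_a+\sum_{u\in U}\varphi_u\big(c_u-\mathbf y(u)\big).$$

The eliminated multipliers are the positive and negative parts of $c_u-\mathbf y(u)$. So the system in (P) is *totally dual integral* if (D) has an integral optimal solution for every integral $\mathbf c$ with a finite optimum. We can now prove the main result.

**Theorem 4.1** *Let $L$ be a periodic pseudolattice with a representation as in Section 2. Let $r$ be $T$-invariant and submodular, and assume (S).*

*(a) If the optimum of (D) is finite, it is attained by a chain vector.*

*(b) If some clock $u_0$ has $l_{u_0}=-\infty$ and $d_{u_0}=\infty$, then the system in (P) is totally dual integral.*

*Proof.* (a) Put $\varepsilon_u=1$ if $u$ is supermodular and $\varepsilon_u=-1$ otherwise. For a sufficiently large $\kappa$, the optimal solutions with $|\mathbf y|\le\kappa$ form a nonempty polytope. Maximize $\sum_u\varepsilon_u\mathbf y(u)$ over it, and choose a maximizer $\mathbf y^0$ whose support contains the supports of all maximizers. Let $K$ be the union of the orbits in this support.

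Take incomparable $a,b\in K$. Move a small weight $\eta>0$ from the rows of $a$ and $b$ to those of $a\wedge b$ and $a\vee b$, again discarding weight on $\bot$. Neither $|\mathbf y|$ nor $\sum r(a)y_a$ increases. The number $\varepsilon_u\mathbf y(u)$ changes by

$$\eta\sum_j\varepsilon_u\Big[\chi(a\wedge b,(u,j))+\chi(a\vee b,(u,j))-\chi(a,(u,j))-\chi(b,(u,j))\Big],$$

and each summand is nonnegative.

If a load increases, its column is not submodular, so $l_u\ge0$ and $\varphi_u$ is nondecreasing. If a load decreases, then $d_u\le0$ and $\varphi_u$ is nonincreasing. Thus the new vector is again optimal.

By the choice of $\mathbf y^0$, all the summands vanish and the new vector is supported in $K$. Hence $K$ is closed and all columns are modular on $K$. Theorem 3.1 gives a chain vector $\mathbf y$ supported in $K$ with the loads of $\mathbf y^0$.

Let $\mathbf x$ be optimal for (P). Complementary slackness gives $r(a)=\mathbf x(a)$ on $K$. So

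$$\sum_ar(a)y_a=\sum_ux_u\mathbf y(u)=\sum_ux_u\mathbf y^0(u)=\sum_ar(a)y^0_a,$$

and $\mathbf y$ is optimal.

(b) Let $\mathbf c$ be integral, and take $\mathbf y$ from (a). Since $x_{u_0}$ is free, $|\mathbf y|=\mathbf y(u_0)=c_{u_0}$ is an integer. Each function $t\mapsto\varphi_u(c_u-t)$ is finite and affine on the interval $[\lfloor\mathbf y(u)\rfloor,\lceil\mathbf y(u)\rceil]$. The objective value of $\mathbf y$ is therefore a convex combination of the values of the integral vectors in Lemma 3.1. One of them is optimal. ⋄

A totally dual integral system with integral right-hand sides defines an integral polyhedron [5]. Together with Proposition 2.1, this gives:

**Corollary 4.1** *Let $L$ be a periodic lattice with $\wedge=\inf$ and $\vee=\sup$, where empty sets $\chi(a)$ are allowed. Let $r$ be $T$-invariant and submodular, and assume (S). Then the system*

$$\mathbf l\le\mathbf x\le\mathbf d,\qquad \mathbf x(a)+\lambda\le r(a)\quad(a\in R)$$

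*in the variables $(\mathbf x,\lambda)$ is totally dual integral. For integral $r,\mathbf l,\mathbf d,\mathbf c$ and every integer $k\ge1$,*

$$\min_{a_1,\dots,a_k\in R}\Big[\sum_ir(a_i)+\sum_u\varphi_u\Big(c_u-\sum_iM(a_i,u)\Big)\Big]=\max_{\substack{\mathbf x\in\mathbb Z^U\\ \mathbf l\le\mathbf x\le\mathbf d}}\Big[\mathbf c^T\mathbf x+k\min_{a\in R}\big(r(a)-\mathbf x(a)\big)\Big],$$

*provided that the right side is bounded.* ⋄

The triangle of Section 2 shows that $\lambda$ cannot be fixed at $0$.

### 4.1 Integer Rounding

Without a clock, less than the largest rank of a single row is lost.

**Theorem 4.2** *Let $L$ be a periodic pseudolattice with a representation, and let $\mathbf c\in\mathbb Z_+^U$.*

*(a) Suppose all columns are supermodular, and $r\ge0$ is $T$-invariant, submodular and not identically zero. If the program*

$$\nu=\min\Big\{\sum r(a)y_a\ \Big|\ \mathbf y\ge\mathbf0,\ \mathbf y(u)\ge c_u\text{ for all }u\Big\}$$

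*is feasible, it has an integral solution of cost less than $\nu+\max r$.*

*(b) Suppose all columns are submodular, and $p\ge0$ is $T$-invariant, supermodular and not identically zero. Then*

$$\nu=\max\Big\{\sum p(a)y_a\ \Big|\ \mathbf y\ge\mathbf0,\ \mathbf y(u)\le c_u\text{ for all }u\Big\}$$

*has an integral solution of value greater than $\nu-\max p$.*

*Proof.* The program in (a) is (D) for $\mathbf l=\mathbf0$ and $\mathbf d=\infty$. Let $\mathbf y$ be an optimal chain vector. We may assume $\mu=|\mathbf y|>0$. Apply Lemma 3.1 to $(\lceil\mu\rceil/\mu)\mathbf y$. All the resulting integral vectors are feasible, and their average cost is

$$\nu+(\lceil\mu\rceil-\mu)\,\nu/\mu<\nu+\max r.$$

For (b), take $r=-p$, $\mathbf l=-\infty$, $\mathbf d=\mathbf0$ and use $\lfloor\mu\rfloor$ instead. ⋄

In particular, the integer optimum in (a) is $\lceil\nu\rceil$ for $r\equiv1$. If $\bot$ does not occur, then $p\equiv1$ is supermodular, and the integer optimum in (b) is $\lfloor\nu\rfloor$.

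## 5 The Monge Algorithm

We now add the hypotheses of [7]. All columns are modular and nonzero, and $\chi$ has the *inclusion property*

**(C2)** $\chi(a)\subseteq\chi(b)\ \Longrightarrow\ a\le b$.

In particular, $\chi$ is injective. With all variables free, the constraints of (D) are

$$(\mathrm M^=)\qquad \mathbf y\ge\mathbf0,\qquad\mathbf y(u)=c_u\quad\text{for all }u\in U.$$

There is no maximal element from which a Monge algorithm could start. A critical cycle will take its place.

For $v\in U\times\mathbb Z$, the set of all $a$ with $v\in\chi(a)$ is finite, nonempty and closed under both operations. By (C1) it is an interval $[\alpha_v,\beta_v]$. For any $a\in L$, modularity puts $v$ into $\chi(a\wedge\alpha_v)$ or into $\chi(a\vee\alpha_v)$. Hence

$$a\ge\alpha_v\quad\text{or}\quad a\le\beta_v.\tag{3}$$

Write $v\prec w$ if $\alpha_w\not\le\beta_v$. By (3) this implies $\alpha_v<\alpha_w$. It holds whenever $h(\alpha_w)>h(\beta_v)$. Therefore the *lags*

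$$\ell(u,u')=\min\{j\mid (u,0)\prec(u',j)\}$$

are well-defined integers. Moreover, every cycle $C$ of the complete digraph on $U$, loops included, has positive total lag $\ell(C)$.

For $\mathbf c\ne\mathbf0$ the algorithm is as follows.

**(M₁)** Compute $\mu=\max_C\mathbf c(C)/\ell(C)$, where $\mathbf c(C)$ is the total weight of the vertices of $C$. Call the maximizing cycles *critical*.

**(M₂)** Give the arc $(u,u')$ the length $\mu\ell(u,u')-c_u$. Fix a vertex on a critical cycle, and let $s_u$ be the distance from $u$ to it.

**(M₃)** For $\tau\in\mathbb R$ put $S(\tau)=\{(u,j)\mid s_u+j\mu\le\tau<s_u+j\mu+c_u\}$.

**(M₄)** Let $y_a$ be the measure of the set of all $\tau\in[0,\mu)$ for which $S(\tau)$ is a shift of $\chi(a)$.

Given the lags, this takes one ratio cycle computation, one shortest path computation and the sorting of $2|U|$ numbers modulo $\mu$. The function $r$ is never consulted.

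**Theorem 5.1** *Under the assumptions of this section, let $(\mathrm M^=)$ be feasible with $\mathbf c\ne\mathbf0$. Then every chain vector that solves $(\mathrm M^=)$ has total weight $\mu$. If the union of the critical cycles is connected, the algorithm returns the only such vector. That vector minimizes $\sum r(a)y_a$ over $(\mathrm M^=)$ for every $T$-invariant submodular $r$.*

*Proof.* Let $\mathbf y$ be a chain vector solving $(\mathrm M^=)$, and put $\mu'=|\mathbf y|>0$. With $a_i$ and $Y_i$ as in Lemma 3.1, let $a(\tau)=a_i$ for $Y_{i-1}\le\tau<Y_i$.

For each $v$, the conditions $a(\tau)\ge\alpha_v$ and $a(\tau)\le\beta_v$ each fail for some $\tau$, because $h$ is unbounded in both directions on the chain. By (3) they define half-lines $[\sigma_v,\infty)$ and $(-\infty,e_v)$ that cover $\mathbb R$. Their intersection is the set of times at which $v\in\chi(a(\tau))$. Writing $\sigma_u=\sigma_{(u,0)}$, we get

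$$\sigma_{(u,j)}=\sigma_u+j\mu',\qquad e_{(u,j)}=\sigma_{(u,j)}+c_u.$$

We claim that $e_v=\min\{\sigma_w\mid v\prec w\}$. If $v\prec w$, then $a(\sigma_w)\ge\alpha_w$ gives $a(\sigma_w)\not\le\beta_v$, so $e_v\le\sigma_w$.

For the converse we use (C2) in the manner of [7, Theorem 2.1]. The element $a=a(e_v)$ satisfies $a\vee\beta_v>\beta_v$. So there is some $w\in\chi(a\vee\beta_v)\setminus\chi(\beta_v)$. Modularity gives $w\in\chi(a)$, whence $\sigma_w\le e_v$. Property (C1) gives $\alpha_w\not\le\beta_v$. This proves the claim, which reads

$$\sigma_u=\min_{u'\in U}\big(\sigma_{u'}+\mu'\ell(u,u')-c_u\big).\tag{4}$$

Summing along a cycle yields $\mathbf c(C)\le\mu'\ell(C)$, with equality on a cycle of minimizing arcs. Hence $\mu'=\mu$. The arc lengths in (M₂) admit no negative cycle, and critical cycles have length zero. So the distances $s_u$ solve (4) too.

Now assume that the union of the critical cycles is connected. We use the standard uniqueness argument of max-plus algebra [1]. Put $\Delta=\sigma-s$. If the arc $(u,u')$ is minimizing for $\sigma$, then $\Delta_u\ge\Delta_{u'}$. Following such arcs leads to a critical cycle, so $\Delta$ attains its minimum on a critical cycle. By symmetry the same holds for its maximum. Every arc of a critical cycle is minimizing for both solutions, so $\Delta$ is constant on the union of these cycles. Thus $\Delta$ is constant on $U$.

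It follows that $S(\tau)=\chi(a(\tau))$ after a translation of time, and the algorithm returns $\mathbf y$. Finally, $(\mathrm M^=)$ defines a polytope. By Theorem 4.1(a), every $r$ is minimized over it by a chain vector, which must be this one. ⋄

**Corollary 5.1** *Under the assumptions of this section, let $M$ have rank $|U|$. Then every feasible system $(\mathrm M^=)$ has a solution that is optimal for all $T$-invariant submodular functions simultaneously.*

*Proof.* Outside finitely many hyperplanes in the space of vectors $\mathbf c$, all critical cycles have the same vertex set, so Theorem 5.1 applies. The feasible vectors $\mathbf c$ form a full-dimensional polyhedral cone. Approximate the given $\mathbf c$ within this cone, avoiding the hyperplanes. The corresponding solutions are bounded, so a subsequence converges. Its limit is optimal for every $r$, because the optimal value is continuous on the cone. ⋄

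The rank condition cannot be dropped. Take $L=\{\pi\in\mathbb Z^2\mid|\pi_1-\pi_2|\le1\}$, with $T$ adding $(1,1)$ and $\chi(\pi)=\{(1,\pi_1),(2,\pi_2)\}$. For $\mathbf c=(1,1)$, the modular functions $\pm(\pi_1-\pi_2)$ have no optimal solution in common.

## 6 Special Cases

### 6.1 Lattice Polyhedra and Circular Ones

Consider a finite pseudolattice with a consecutive representation, sub- or supermodular columns, a submodular function and bounds satisfying (S). Add a new top element with the empty set and rank $0$. Stack infinitely many copies on top of each other. Represent copy $j$ in $U\times\{j\}$, and add a point $(u_0,j)$ to all its sets.

Then $u_0$ is a clock. For a large integer $c_{u_0}$, the program (D) has the optimal value of the original dual, with the new row taking up the unused weight. So Theorem 4.1(b) contains the theorem of Hoffman and Schwartz [13].

At the other extreme, let $L$ be a chain. Then every function on $L$ is modular, and every matrix with circular ones in its columns arises. Corollary 4.1 shows that a cyclic covering program with integral demands and prescribed integral total weight has an integral optimum. This is the basis of [2].

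### 6.2 M-convex Submodular Flows

Let $(V,E)$ be a digraph, $N$ a positive integer, and

$$L=\{\pi\in\mathbb Z^V\mid|\pi_v-\pi_w|\le N\text{ for all }v,w\},\qquad T\pi=\pi+\mathbf1,\qquad h(\pi)=\sum_v\pi_v.$$

The $T$-invariant submodular functions $r$ on this lattice are L-convex in the sense of [18]. For an arc $e=vw$ put

$$\chi(\pi,(e,j))=[\pi_v\ge j]-[\pi_w\ge j+N],$$

where brackets denote indicators. This function is $(0,1)$-valued, consecutive and modular, and $M(\pi,e)=\pi_v-\pi_w+N$.

Let $\partial\mathbf x$ be the vector of net outflows. The unimodular substitution $\lambda'=-\lambda-N\sum_ex_e$ turns the system of Corollary 4.1 into

$$\mathbf l\le\mathbf x\le\mathbf d,\qquad\lambda'\ge f(\partial\mathbf x),\qquad\text{where}\quad f(\mathbf z)=\max_{\pi\in L}\big(\pi^T\mathbf z-r(\pi)\big).$$

Here $f$ is the M-convex conjugate of $r$. For integer data, the case $k=1$ shows that minimizing a linear cost plus $f(\partial\mathbf x)$ admits an integral optimal flow and an integral optimal potential, whenever the optimum is finite.

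This is the integrality theorem for M-convex submodular flows [17, 18]. The bound $N$ only truncates the slopes of $f$, and it may be taken larger than the differences of an optimal potential.

### 6.3 Cyclic Orders

Let $U\times\mathbb Z$ carry a $T$-invariant partial order in which $(u,j)<(u,j+1)$, and in which $(u,i)<(u',j)$ whenever $j-i$ is large. Let $L$ consist of the nonempty antichains, ordered by the ideals they generate. We use the operations known from finite posets [6, 15]:

$$A\vee B=\max(A\cup B),\qquad A\wedge B=(A\cap B)\cup\big((A\cup B)\setminus(A\vee B)\big),$$

where the empty set plays the role of $\bot$. For $h$, take the size of the generated ideal, counted relative to $U\times(-\infty,0]$.

The representation $\chi(A)=A$ is modular and satisfies (C1) and (C2). The relation $\prec$ is the given order. Since all singletons occur, $M$ has full column rank.

Nonempty subsets of antichains are antichains, so covering $\mathbf c$ fractionally needs the same total weight as solving $(\mathrm M^=)$. By Theorems 4.1(a), 4.2(a) and 5.1, the least number of antichains that cover every $u$ at least $c_u$ times is therefore

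$$\Big\lceil\max_C\ \mathbf c(C)/\ell(C)\Big\rceil .$$

For the order obtained by unrolling a coherent cyclic order of a strongly connected digraph, this is the cyclic colouring theorem of [3, 22]. Corollary 5.1 says more: a single fractional colouring minimizes every invariant submodular cost.

### 6.4 Periodic Abstract Networks

The last example combines periodic networks (*cf.* Orlin [19]) with the switching axiom of Hoffman [12]. Identify $U\times\mathbb Z$ with $\mathbb Z$ so that $T$ adds $|U|$.

Let $\mathcal P$ be a $T$-invariant family of subsets of $\mathbb Z$, called *paths*. Assume that every integer lies on a path, and that every path meets all intervals of some fixed length. Assume also that

$$v\in P\cap Q\ \Longrightarrow\ P_{\le v}\cup Q_{\ge v}\text{ contains a path}\qquad(P,Q\in\mathcal P).$$

A *cut* is a finite set that meets every path. Give each copy of $u$ the weight $c_u\in\mathbb Z_+$, and let $m_N$ be the least weight of a path within $N$ consecutive periods.

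**Corollary 6.1** *The largest number of cuts, repetitions allowed, that together contain at most $c_u$ copies of each $u\in U$ equals $\lfloor\lim_{N\to\infty}m_N/N\rfloor$.*

*Proof.* For a cut $S$, let $Z(S)$ be the set of all $v$ that lie on a path $P$ with $P_{\le v}\cap S=\emptyset$. It contains all points below $\min S$ and none above $\max S$. Label the points of $Z(S)$ with $2$, those of $S$ with $1$, and all others with $0$. Order the cuts by comparing labels pointwise, so that (C1) holds. Define

$$S\wedge S'=(S\cap S')\cup(S\cap Z(S'))\cup(S'\cap Z(S)),$$

$$S\vee S'=(S\cup S')\setminus(Z(S)\cup Z(S')).$$

The first point of $S\cup S'$ on any path lies in $S\wedge S'$. The last one lies in $S\vee S'$, since otherwise switching would produce a path that avoids $S$ or $S'$. So both sets are cuts, and their incidence vectors have the same sum as those of $S$ and $S'$.

The observation on first points gives $Z(S\wedge S')\subseteq Z(S)\cap Z(S')$. Since $S\vee S'$ avoids $Z(S)\cup Z(S')$, we also have $Z(S\vee S')\supseteq Z(S)\cup Z(S')$. Comparing labels, we obtain $S\wedge S'\le S,S'\le S\vee S'$.

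Fix a long interval $W$. Let $L$ consist of the pairs $(S,i)$ with $S\subseteq T^iW$, ordered and combined componentwise. Suppose $i\le i'$. Points of $S'$ above $T^iW$ go only to the join, and points of $S$ below $T^{i'}W$ go only to the meet. So $L$ is closed. For $h(S,i)$, take $i$ plus the sum of the labels, counted relative to a fixed cut. Then $L$ is a periodic pseudolattice with the modular representation $\chi(S,i)=S$.

By Dickson's lemma, the folded incidence vectors of the cuts have only finitely many minimal members. For $W$ long enough, $L$ therefore has the same integral and fractional packing numbers as the family of all cuts. If $\nu$ is the fractional one, Theorem 4.2(b) shows that the integral one is $\lfloor\nu\rfloor$.

It remains to identify $\nu$. Each cut of an optimal fractional packing has $N-O(1)$ shifts within $N$ periods, and every path meets all of them. Hence $m_N\ge(N-O(1))\nu$.

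Conversely, the traces of the paths on $N$ periods form a finite family closed under switching. For such a family, the maximum fractional path packing equals the minimum cut capacity for all nonnegative capacities [12]. This property survives interchanging paths and cuts [16]. So the cuts within these periods have a fractional packing of value $m_N$. Folding it and dividing by $N$ gives $\nu\ge m_N/N$. ⋄

Two questions remain. We do not know whether Corollary 4.1 holds for all periodic pseudolattices without $\bot$, since our construction of a clock uses true infima and suprema. Nor do we know whether the chain of Theorem 3.1 can be found in polynomial time in general.

## References

[1] F. Baccelli, G. Cohen, G.J. Olsder, and J.-P. Quadrat: *Synchronization and Linearity.* Wiley, 1992.

[2] J.J. Bartholdi, J.B. Orlin, and H.D. Ratliff: *Cyclic scheduling via integer programs with circular ones.* Oper. Res. 28 (1980), 1074–1085.

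[3] S. Bessy and S. Thomassé: *Three min-max theorems concerning cyclic orders of strong digraphs.* IPCO 2004, LNCS 3064, 132–138.

[4] B.L. Dietrich and A.J. Hoffman: *On greedy algorithms, partially ordered sets, and submodular functions.* IBM J. Res. & Dev. 47 (2003), 25–30.

[5] J. Edmonds and R. Giles: *A min-max relation for submodular functions on graphs.* Ann. Discrete Math. 1 (1977), 185–204.

[6] U. Faigle and W. Kern: *Submodular linear programs on forests.* Math. Programming 72 (1996), 195–206.

[7] U. Faigle and B. Peis: *Note on pseudolattices, lattices and submodular linear programs.* ZAIK, Universität zu Köln, 2006.

[8] A. Frank: *Increasing the rooted-connectivity of a digraph by one.* Math. Programming 84 (1999), 565–576.

[9] S. Fujishige and B. Peis: *Lattice polyhedra and submodular flows.* Japan J. Indust. Appl. Math. 29 (2012), 441–451.

[10] D. Gijswijt: *Integer decomposition for polyhedra defined by nearly totally unimodular matrices.* SIAM J. Discrete Math. 19 (2005), 798–806.

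[11] T. Hansen and T.C. Koopmans: *On the definition and computation of a capital stock invariant under optimization.* J. Econom. Theory 5 (1972), 487–523.

[12] A.J. Hoffman: *A generalization of max flow–min cut.* Math. Programming 6 (1974), 352–359.

[13] A.J. Hoffman and D.E. Schwartz: *On lattice polyhedra.* Proc. 5th Hungarian Conference in Combinatorics, North-Holland, 1978, 593–598.

[14] S. Kakutani: *A generalization of Brouwer's fixed point theorem.* Duke Math. J. 8 (1941), 457–459.

[15] U. Krüger: *Structural aspects of ordered polymatroids.* Discr. Appl. Math. 99 (2000), 125–148.

[16] A. Lehman: *On the width-length inequality.* Math. Programming 17 (1979), 403–417.

[17] K. Murota: *Submodular flow problem with a nonseparable cost function.* Combinatorica 19 (1999), 87–109.

[18] K. Murota: *Discrete Convex Analysis.* SIAM, 2003.

[19] J.B. Orlin: *Maximum-throughput dynamic network flows.* Math. Programming 27 (1983), 214–231.

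[20] R.T. Rockafellar: *Convex Analysis.* Princeton University Press, 1970.

[21] A. Schrijver: *Theory of Linear and Integer Programming.* Wiley, 1986.

[22] A. Sebő: *Minmax relations for cyclically ordered digraphs.* J. Combin. Theory Ser. B 97 (2007), 518–552.

[23] W.R.S. Sutherland: *On optimal development in a multi-sectoral economy: the discounted case.* Rev. Econom. Stud. 37 (1970), 585–589.
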